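# A Note on the Strength of Preservation Theorems for Finite Elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright used Ramsey's Theorem to show that finite elasticity of language classes survives pointwise union. Kanazawa used König's Lemma to show that it survives inverse images under finite-valued relations. Over $\mathsf{RCA}_0$, we prove that the first result is equivalent to Ramsey's Theorem for pairs and two colors, and the second to König's Lemma. We then classify all relations between countable sets that preserve finite elasticity, finite-valued or not. In the $\omega$-models that contain a suitable oracle, depending on the relation, its preservation theorem is either always true, or equivalent to Ramsey's Theorem for pairs, or equivalent to König's Lemma. A combinatorial invariant of the relation tells which.

*Keywords and Phrases:* finite elasticity, identification in the limit, König's Lemma, Ramsey's Theorem, reverse mathematics.

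Let $\mathcal L=\langle L_i\rangle_{i\in\mathsf N}$ be a family of subsets of a countable set. We take this set to be $\mathsf N$, coding strings, trees and finite sets by numbers. Call a sequence $\langle s_n,i_n\rangle_{n\in\mathsf N}$ *elastic* for $\mathcal L$ if for every $n$,

$$s_n\notin L_{i_n}\qquad\text{and}\qquad s_m\in L_{i_n}\ \text{ for all } m<n .$$

The points of such a sequence are distinct, so are its indices, and its infinite subsequences are again elastic. A family with no elastic sequence has *finite elasticity* (Wright 1989, Motoki, Shinohara and Wright 1991). For $R\subseteq\mathsf N\times\mathsf N$, write

$$R(s)=\{\,u\mid Rsu\,\},\qquad R^{-1}[M]=\{\,s\mid R(s)\cap M\neq\emptyset\,\},\qquad R^{-1}[\mathcal M]=\langle R^{-1}[M_i]\rangle_{i\in\mathsf N}.$$

The relation is *finite-valued* if every $R(s)$ is finite. It *preserves finite elasticity* if $R^{-1}[\mathcal M]$ has finite elasticity whenever $\mathcal M$ does.

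For uniformly recursive families, finite elasticity guarantees identifiability from positive data (Gold 1967, Angluin 1980, Wright 1989). Unlike identifiability, it survives the usual ways of building new classes from old. Wright proved this for pointwise union, by Ramsey's Theorem. Moriyama and Sato (1993) added concatenation and Kleene closure. Kanazawa (1994) proved by König's Lemma that every finite-valued relation preserves finite elasticity, and used this to pass from learning structures to learning strings (Kanazawa 1996). Akama (2011) extended the theorem to monotone continuous operators.

In this note, we ask how many essentially different theorems of the form "$R$ preserves finite elasticity" there are. We show that Wright's Theorem, and even its consequence for learning, has exactly the strength of Ramsey's Theorem for pairs and two colors. Kanazawa's Theorem has exactly the strength of König's Lemma, and so does the special case of concatenation. Our main theorem says that, for $\omega$-models and relative to an oracle, no relation has any other nontrivial strength.[1]

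The first of these results contrasts with the situation for well-quasi-orders. Their closure under products is usually proved by the same appeal to Ramsey's Theorem, but is strictly weaker than it (see Marcone 2020). The closest precedent is the weak Rival–Sands theorem, shown equivalent to Ramsey's Theorem for pairs by Fiori-Carones, Shafer and Soldà (2022), with Hirst and Lempp. We borrow the plan of their reversal. Connections between reverse mathematics and the finite elasticity of particular classes were pointed out by de Brecht and Yamamoto (2010).

[1] The oracle cannot be dropped in general, and the classification fails for binary operations. Both facts are proved below. The concrete examples at the end need no oracle.

We use the base theory $\mathsf{RCA}_0$ (Simpson 2009). Its $\omega$-models are the nonempty collections of sets closed under join $\oplus$ and Turing reducibility. A *$k$-coloring* assigns a color $c(x,y)<k$ to all $x<y$. It is *stable* if $\lim_y c(x,y)$ exists for every $x$. We need the following principles.

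- $\mathsf{RT}^2_k$: every $k$-coloring has an infinite homogeneous set.
- $\mathsf D^2_2$: for every stable 2-coloring, $\lim_y c(x,y)$ is constant on some infinite set of $x$.
- $\mathsf{ADS}$: every infinite linear order has an infinite ascending or descending sequence.
- $\mathsf{KL}$: every infinite, finitely branching tree has an infinite branch.

For each fixed $k$, $\mathsf{RT}^2_2$ implies $\mathsf{RT}^2_k$. We rely on three published facts.

**(F1)** Over $\mathsf{RCA}_0$, $\mathsf{KL}$ is equivalent to arithmetical comprehension, and to the existence of the range of every injection (Simpson 2009, III.7.2 and III.1.3).

**(F2)** $\mathsf{RCA}_0+\mathsf{ADS}+\mathsf D^2_2$ proves $\mathsf{RT}^2_2$ (Cholak, Jockusch and Slaman 2001, Hirschfeldt and Shore 2007; see Fiori-Carones, Shafer and Soldà 2022, Propositions 2.4 and 2.9).

**(F3)** Let $Z$ be any set, and $Z'$ its Turing jump. The $Z$-recursive sets do not satisfy $\mathsf{RT}^2_2$ (Jockusch 1972). Every $Z$-recursive $k$-coloring has an infinite homogeneous set $H$ such that $Z\oplus H$ does not compute $Z'$, and some $\omega$-model of $\mathsf{RT}^2_2$ contains $Z$ but not $Z'$ (Seetapun and Slaman 1995).

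Let $\mathsf P(R)$ be the statement: *for every family $\mathcal M$, if some sequence is elastic for $R^{-1}[\mathcal M]$, then some sequence is elastic for $\mathcal M$.* Here membership in $R^{-1}[M_i]$ abbreviates its defining formula. Within $\mathsf{RCA}_0$, a finite-valued relation is understood to come with the function taking $s$ to the code of $R(s)$, so that $R^{-1}[\mathcal M]$ exists as a family.

A *flower* of $R$ is a sequence $\langle s_n,Q_n\rangle_{n\in\mathsf N}$, where the *petals* $Q_n$ are nonempty finite sets such that

$$Q_n\subseteq R(s_n)\qquad\text{and}\qquad Q_n\cap R(s_m)=\emptyset\ \text{ for } m\neq n .$$

(This is a variant of the sunflowers of Erdős and Rado.) It is a *$k$-flower* if every petal has at least $k$ elements, and it is *unbounded* if the sizes of its petals are unbounded. The *width* $w(R)$ is $\infty$ if $R$ has an unbounded flower. Otherwise it is the supremum of the $k$ for which $R$ has a $k$-flower, and it is $0$ if $R$ has no flower. Widths are ordered by $0<1<2<\cdots<\omega<\infty$.

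**Theorem 1** *Let $R\subseteq\mathsf N\times\mathsf N$ preserve finite elasticity. There is a set $Z$ computing $R$ such that the following holds in every $\omega$-model of $\mathsf{RCA}_0$ containing $Z$.*

*(i) If $w(R)\le1$, then $\mathsf P(R)$ is true.*

*(ii) If $2\le w(R)\le\omega$, then $\mathsf P(R)$ is true if and only if $\mathsf{RT}^2_2$ is.*

*(iii) If $w(R)=\infty$, then $\mathsf P(R)$ is true if and only if $\mathsf{KL}$ is.*

By (F1) and (F3), the three cases remain distinct above every oracle. We first determine the strength of Wright's and Kanazawa's theorems, and then reduce an arbitrary relation to them.

A *text* for a nonempty set $L$ is a sequence with range $L$. A *learner* is a function from finite sequences to indices. A family is *identifiable* if some learner, on every text for a nonempty member, converges to an index of that member. The arguments for the next lemma are familiar (see Blum and Blum 1975, Angluin 1980, Wright 1989). We give them to check what they use.

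**Lemma 2** ($\mathsf{RCA}_0$) *(a) Every family with finite elasticity is identifiable.*

*(b) A family is not identifiable if it contains $\mathsf N$ and, for each $n$, a set containing $0,\dots,n-1$ but not $n$.*

*Proof.* (a) Let $L$ be a member of the family. We claim that some finite $F\subseteq L$ is such that $F\subseteq L_j$ always implies $L\subseteq L_j$. If not, then for every $b$ we can search for $x,j$ with $L\cap[0,b)\subseteq L_j$ and $x\in L\setminus L_j$. Start with $b=0$ and repeat the search with $b=x+1$. The pairs found form an elastic sequence, which is impossible.

On an input of length $n$, call $i<n$ consistent if $L_i$ contains all entries of the input. The learner outputs the least consistent $i$ such that $L_i\cap[0,n)\subseteq L_j$ for all consistent $j$, or $0$ if there is none. Let $i_0$ be the least index of $L$, which exists by the $\Pi^0_1$ least number principle. By $\Sigma^0_1$ bounding, each $L_i$ with $i<i_0$ differs from $L$ below a common bound $b$. Consider an initial segment of a text for $L$ that includes $F$ and has length greater than $i_0$ and $b$. Every consistent language includes $L$, so $i_0$ qualifies. A consistent $i<i_0$ does not, since $L_i\setminus L$ has an element below $b$.

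(b) Suppose that $\varphi$ identifies the family. If every finite sequence had an extension on which $\varphi$ takes a different value, we could build a text for $\mathsf N$ on which $\varphi$ diverges, by alternately searching for such an extension and appending the next number. So $\varphi$ is constant on the extensions of some $\sigma$. Take $n\ge1$ above all entries of $\sigma$. Then $\sigma$ extends both to a text for $\mathsf N$ and to a text for a member that omits $n$, a contradiction. ∎

The learner in (a) is recursive in the family. It succeeds on all texts provided only that no elastic sequence is recursive in the family.

**Theorem 3** *The following are equivalent over $\mathsf{RCA}_0$.*

*(a) $\mathsf{RT}^2_2$.*

*(b) If $\mathcal L$ and $\mathcal M$ have finite elasticity, so does $\langle L_i\cup M_j\rangle_{i,j}$.*

*(c) If $\mathcal L$ and $\mathcal M$ have finite elasticity, then $\langle L_i\cup M_j\rangle_{i,j}$ is identifiable.*

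*Proof.* The step from (a) to (b) is Wright's. Given an elastic sequence with points $s_n$ and languages $L_{i_n}\cup M_{j_n}$, color $m<n$ according to whether $s_m\in L_{i_n}$. An infinite homogeneous set yields an elastic sequence for $\mathcal L$ or for $\mathcal M$. By Lemma 2, (b) implies (c).

Assume (c), and let $c$ be a 2-coloring. For $e<2$, let $\mathcal L^e$ consist of $\mathsf N$ and the cofinite sets

$$L^e_y=\{\,x<y\mid c(x,y)=e\,\}\cup\{\,x\mid x>y\,\}\qquad(y\in\mathsf N).$$

Since $L^0_y\cup L^1_y=\mathsf N\setminus\{y\}$, the family of unions is not identifiable, by Lemma 2. Hence some $\mathcal L^e$ has an elastic sequence. The language $\mathsf N$ cannot occur in it, so its terms have points $x_n$ and languages $L^e_{y_n}$. Passing to a subsequence, we may assume $y_0<y_1<\cdots$. From $x_n\notin L^e_{y_n}$ we get

$$x_n=y_n,\quad\text{or else}\quad x_n<y_n\text{ and }c(x_n,y_n)\neq e. \tag{1}$$

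If $m<n$, then $x_m\le y_m<y_n$ and $x_m\in L^e_{y_n}$, so

$$c(x_m,y_n)=e. \tag{2}$$

We apply this to two kinds of coloring. If $c$ is stable, (2) gives $\lim_y c(x_m,y)=e$ for all $m$. The $x_m$ are distinct, and an increasing subsequence of them enumerates an infinite set. This proves $\mathsf D^2_2$.[2]

Next, let $\prec$ be a linear order on $\mathsf N$, and for $x<y$ put $c(x,y)=0$ if and only if $x\prec y$. If $e=0$, then (1) and (2) give $y_m\preceq x_m\prec y_n$ for $m<n$. If $e=1$, they give $y_m\succeq x_m\succ y_n$. This proves $\mathsf{ADS}$, and (a) follows by (F2). ∎

[2] Condition (2) alone is the conclusion of the increasing polarized Ramsey theorem of Dzhafarov and Hirst (2009), and its use for stable colorings is theirs. The next step also uses (1), which comes from the points that an elastic sequence omits.

An *array* for a family $\mathcal M$ is a sequence $\langle P_n,i_n\rangle_{n\in\mathsf N}$, with each $P_n$ a coded finite set, such that for every $n$,

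$$P_n\cap M_{i_n}=\emptyset\qquad\text{and}\qquad P_m\cap M_{i_n}\neq\emptyset\ \text{ for all } m<n .$$

It is *$k$-bounded* if $|P_n|\le k$ for all $n$. Let $\mathsf A$ say that every family with an array has an elastic sequence, and let $\mathsf A_k$ say the same for $k$-bounded arrays. Clearly $\mathsf{RCA}_0$ proves $\mathsf A_1$.

**Lemma 4** ($\mathsf{RCA}_0$) *(a) $\mathsf{RT}^2_k$ implies $\mathsf A_k$. (b) $\mathsf A_2$ implies $\mathsf{RT}^2_2$. (c) $\mathsf{KL}$ implies $\mathsf A$.*

*Proof.* (a) Color $m<n$ by the position within $P_m$ of the least element of $P_m\cap M_{i_n}$. Let $H$ be infinite and homogeneous with color $e$. For $n\in H$, let $u_n$ be the element of $P_n$ in position $e$. Then $\langle u_n,i_n\rangle_{n\in H}$ is elastic.

(b) We derive Theorem 3(b). Given an elastic sequence with points $s_n$ and languages $L_{i_n}\cup M_{j_n}$, put

$$N_n=\{\,2x\mid x\in L_{i_n}\}\cup\{\,2x+1\mid x\in M_{j_n}\}.$$

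Then $\langle\{2s_n,2s_n+1\},n\rangle_n$ is an array for $\langle N_n\rangle_n$, so this family has an elastic sequence. An infinite subsequence whose points have the same parity gives an elastic sequence for $\mathcal L$ or for $\mathcal M$.

(c) This is Kanazawa's argument. Consider the sequences $\langle u_0,\dots,u_{l-1}\rangle\in P_0\times\cdots\times P_{l-1}$ whose entries all lie in a single $M_{i_n}$. They form a $\Sigma^0_1$ tree, which exists by (F1). It is finitely branching, and taking $n=l$ shows that every level is nonempty. Let $u_0,u_1,\dots$ be a branch. Put $n_0=0$, and let $n_{t+1}$ be the least $n$ with $u_0,\dots,u_{n_t}\in M_{i_n}$. Since $u_n\notin M_{i_n}$ for all $n$, we have $n_{t+1}>n_t$, and $\langle u_{n_t},i_{n_t}\rangle_t$ is elastic. ∎

**Theorem 5** *The following are equivalent over $\mathsf{RCA}_0$.*[3]

*(a) $\mathsf{KL}$.*

*(b) $\mathsf A$.*

*(c) Every finite-valued relation preserves finite elasticity.*

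*(d) If $\mathcal M$ has finite elasticity and $R$ is finite-valued, then $R^{-1}[\mathcal M]$ is identifiable.*

*Proof.* Lemma 4 gives (b) from (a). If $\langle s_n,i_n\rangle_n$ is elastic for $R^{-1}[\mathcal M]$, then $\langle R(s_n),i_n\rangle_n$ is an array for $\mathcal M$, so (b) implies (c). Lemma 2 gives (d) from (c).

Assume (d), and let strings $x_n\in\{0,1\}^n$ be given. Let $\mathcal M$ consist of $\{0,1\}^*$ and the sets $M_n$ of proper prefixes of $x_n$. Put $R(m)=\{0,1\}^m$. Then $R^{-1}[\mathcal M]$ consists of $\mathsf N$ and the sets $\{0,\dots,n-1\}$, so it is not identifiable. Hence $\mathcal M$ has an elastic sequence, in which $\{0,1\}^*$ cannot occur. Its points $u_t$ are distinct, so their lengths are unbounded. Its indices are distinct, so each $u_t$ is a prefix of infinitely many $x_n$. Any two $u_t$ are prefixes of a common $x_n$. Their union is therefore an infinite binary sequence $X$, recursive in the elastic sequence, all of whose prefixes are prefixes of infinitely many $x_n$.

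Given an injection $f$, let bit $j$ of $x_n$ be $1$ if and only if $j\in\{f(0),\dots,f(n-1)\}$. Then $X$ is the characteristic sequence of the range of $f$, and (a) follows by (F1). ∎

[3] That (c) implies (a) can also be deduced from a theorem of Frittaion et al. (2016) on the finite subsets of a well-quasi-order. The coding used here is the usual one for the Bolzano–Weierstrass theorem; compare Brattka, Gherardi and Marcone (2012).

The same construction shows how far the hypothesis of finite elasticity can be weakened when only learnability is wanted.

**Corollary 6** *The following are equivalent for a set $D$.*

*(a) Whenever $\mathcal M$ is uniformly recursive and has no $D$-recursive elastic sequence, and $R$ is finite-valued with $s\mapsto R(s)$ recursive, a recursive learner identifies $R^{-1}[\mathcal M]$.*

*(b) $D$ computes a branch of every infinite $\emptyset'$-recursive binary tree.*

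*Proof.* Assume (b). If $R^{-1}[\mathcal M]$ had a recursive elastic sequence, the tree of Lemma 4(c) would be recursively enumerable and recursively bounded. Coding it as a binary tree, we see that $D$ would compute a branch, and hence an elastic sequence for $\mathcal M$. So there is no such sequence, and the learner of Lemma 2 succeeds.

Conversely, let $T$ be an infinite $\emptyset'$-recursive binary tree with no $D$-recursive branch, and let $T_n$ be a recursive approximation to it. Choose $x_n\in\{0,1\}^n$ so as to maximize the length up to which all its prefixes belong to $T_n$. For each $l$ and all large $n$, the prefix of $x_n$ of length $l$ then belongs to $T$. So the sequence $X$ in the proof of Theorem 5 is a branch of $T$, whichever elastic sequence it comes from. The family constructed there refutes (a). ∎

We turn to the proof of Theorem 1. The lower bounds come from copying an array into the petals of a flower.

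**Lemma 7** ($\mathsf{RCA}_0$) *Let $\langle P_n,i_n\rangle_n$ be an array for $\mathcal M$. Suppose that an unbounded flower of $R$ is given, or that the array is $k$-bounded and a $k$-flower of $R$ is given. These data compute a family $\mathcal N$ and an elastic sequence for $R^{-1}[\mathcal N]$, such that any elastic sequence for $\mathcal N$, together with the data, computes one for $\mathcal M$.*

*In particular, $\mathsf P(R)$ implies $\mathsf A_k$ if $R$ has a $k$-flower, and implies $\mathsf A$ if $R$ has an unbounded flower.*

*Proof.* Petals are pairwise disjoint, so we can pass to a subsequence $\langle s_n,Q_n\rangle_n$ of the flower with $|Q_n|\ge|P_n|$ and $\min Q_n\ge n$. The second condition ensures that $Q=\bigcup_nQ_n$ is recursive in the data. Let $\pi\colon Q\to\mathsf N$ map each $Q_n$ onto $P_n$, and put

$$N_n=\{\,u\in Q\mid \pi(u)\in M_{i_n}\,\}.$$

Since $R(s_m)\cap Q=Q_m$, we have $s_m\in R^{-1}[N_n]$ if and only if $P_m$ meets $M_{i_n}$. Thus $\langle s_n,n\rangle_n$ is elastic for $R^{-1}[\mathcal N]$. If $\langle u_t,n_t\rangle_t$ is elastic for $\mathcal N$, then $u_t\in N_{n_{t+1}}\subseteq Q$ for each $t$, and $\langle\pi(u_t),i_{n_t}\rangle_t$ is elastic for $\mathcal M$. ∎

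For the upper bounds, we reason in ordinary mathematics and study limits of the sets $R(t)$. Let $\mathcal B$ be the countable collection of all singletons $\{u\}$ and all sets $R(s)\setminus Q$ with $Q$ finite, numbered by the codes of $u$ and of $\langle s,Q\rangle$. Give $\mathrm{pow}(\mathcal B)$ the product topology. It is a compact metrizable space with a countable basis of clopen sets, each determined by finitely many coordinates. Put

$$\tau(t)=\{\,B\in\mathcal B\mid B\subseteq R(t)\,\},$$

and let $C$ be the closure of $\{\tau(t)\mid t\in\mathsf N\}$. Every $\xi\in C$ is closed under subsets within $\mathcal B$. Put $X_\xi=\{\,u\mid\{u\}\in\xi\,\}$, and say that $t$ is *close to* $\xi$ if

$$R(t)\setminus X_\xi\ \text{ is finite}\qquad\text{and}\qquad R(t)\cap X_\xi\in\xi .$$

**Lemma 8** *Suppose that $R$ preserves finite elasticity and that $\tau(t_n)$ converges to $\xi$. Then $\langle t_n\rangle_n$ has a subsequence $\langle s_n\rangle_n$, all of whose terms are close to $\xi$, such that the finite sets $Q_m=R(s_m)\setminus X_\xi$ satisfy*

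$$R(s_m)\setminus R(s_n)=Q_m\qquad\text{for all } m<n. \tag{3}$$

*If all $Q_n$ are nonempty, then $\langle s_n,Q_n\rangle_n$ is a flower.*

*Proof.* First, if $R(t)\setminus Q\in\xi$ for some finite $Q$, then $t$ is close to $\xi$. Indeed, $R(t)\setminus X_\xi\subseteq Q$ in this case. Moreover, $R(t)\cap X_\xi$ consists of $R(t)\setminus Q$ and finitely many points of $X_\xi$. It is therefore included in almost all $R(t_n)$, and so belongs to $\xi$.

We claim that almost all $t_n$ are close to $\xi$. Otherwise we may assume that none is. Then for every $m$ and every finite $Q$, the set $R(t_m)\setminus Q$ is not in $\xi$, and so is included in only finitely many terms $R(t_n)$. Define $n_0<n_1<\cdots$ and finite sets $M_0,M_1,\dots$ as follows. At step $j$, choose $n_j$ so large that for each $l<j$, the set $R(t_{n_l})$ has a point outside

$$R(t_{n_j})\cup M_0\cup\cdots\cup M_{j-1}.$$

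Let $M_j$ consist of one such point for each $l<j$. The $M_j$ are pairwise disjoint, so they form a family $\mathcal M$ with finite elasticity. But $\langle t_{n_j},j\rangle_j$ is elastic for $R^{-1}[\mathcal M]$. This contradiction proves the claim.

If $t$ is close to $\xi$, then almost all $R(t_n)$ include $R(t)\cap X_\xi$ and miss the finite set $R(t)\setminus X_\xi$. So the terms of a subsequence satisfying (3) can be chosen one at a time.

Finally, (3) shows that $Q_m$ misses $R(s_n)$ for $n>m$. Suppose that $l<m$ and $u\in Q_m\cap R(s_l)$. Then $u\in R(s_l)\setminus R(s_{m+1})=Q_l$, although $Q_l$ misses $R(s_m)\supseteq Q_m$. So $Q_m$ misses $R(s_l)$ as well. ∎

If $\langle s_n,i_n\rangle_n$ is elastic for $R^{-1}[\mathcal M]$ and satisfies (3) with finite $Q_m$, then

$$\langle Q_n,i_n\rangle_n\ \text{ is an array for }\mathcal M. \tag{4}$$

For $M_{i_n}$ misses $R(s_n)\supseteq Q_n$, and when $m<n$ it meets $R(s_m)$, necessarily within $R(s_m)\setminus R(s_n)=Q_m$.

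In general, finding a convergent subsequence and its limit already requires arithmetical comprehension. The next lemma shows that one fixed oracle does this work if $R$ has no unbounded flower.

**Lemma 9** *Suppose that $R$ preserves finite elasticity and $w(R)\neq\infty$. There is a set $Z$ such that, for every family $\mathcal M$, every elastic sequence for $R^{-1}[\mathcal M]$, together with $Z$, computes a $k$-bounded array for $\mathcal M$ for some finite $k\le w(R)$.*

*Proof.* Each $\xi\in C$ has a basic clopen neighborhood $V_\xi$ and a number $k_\xi$ such that

$$\tau(t)\in V_\xi\ \Longrightarrow\ t\text{ is close to }\xi\ \text{ and }\ |R(t)\setminus X_\xi|\le k_\xi. \tag{5}$$

For otherwise we could choose $t_n$ with $\tau(t_n)\to\xi$ such that, for each $n$, either $t_n$ is not close to $\xi$ or $|R(t_n)\setminus X_\xi|>n$. Lemma 8 would then give an unbounded flower.

We show that $C$ is countable. Suppose that $V_\xi=V_\eta=V$. Every finite subset of $X_\eta$ is included in some $R(t)$ with $\tau(t)\in V$. By (5), $|X_\eta\setminus X_\xi|\le k_\xi$. By symmetry, $X_\xi$ and $X_\eta$ differ by a finite set.

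Suppose in addition that $X_\xi=X_\eta=X$, and let $B\in\xi$. Then $B\subseteq X$, and $B\subseteq R(t)$ for some $t$ with $\tau(t)\in V$. This $t$ is close to $\eta$, so $R(t)\cap X\in\eta$, and therefore $B\in\eta$. By symmetry, $\xi=\eta$. Thus each of the countably many basic clopen sets equals $V_\xi$ for only countably many $\xi$, and $C$ is countable.

We can therefore fix a set $Z$ that computes every set arithmetical in $R\oplus\xi$, for every $\xi\in C$.

Let $\langle t_n,j_n\rangle_n$ be elastic for $R^{-1}[\mathcal M]$. The limits of subsequences of $\langle\tau(t_n)\rangle_n$ form a nonempty closed subset of $C$. Being countable and compact, this set has an isolated point $\xi$. Let $V$ be a basic clopen set that isolates $\xi$. Infinitely many $n$ satisfy $\tau(t_n)\in V$, and by compactness $\tau(t_n)$ converges to $\xi$ along these $n$. The set of these $n$ is recursive in the given sequence and $Z$.

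Now apply Lemma 8 to this subsequence. The oracle $Z$ decides whether $t$ is close to $\xi$, and if so computes the code of $R(t)\setminus X_\xi$. It also decides the equations (3). So the given sequence and $Z$ compute the array (4).

The sets $Q_n$ in this array are nonempty, so they are the petals of a flower, and their sizes are bounded. Let $k$ be the largest size that occurs infinitely often. The terms of that size form a $k$-flower, so $k\le w(R)$. After finitely many terms are discarded, the array is $k$-bounded. ∎

*Proof of Theorem 1.* Let $Z$ compute $R$, a 2-flower if there is one, and an unbounded flower if there is one. If $w(R)\ne\infty$, let $Z$ also compute the oracle of Lemma 9. Consider an $\omega$-model containing $Z$.

In case (i), Lemma 9 reduces $\mathsf P(R)$ to $\mathsf A_1$, which is true in the model.

In case (ii), $\mathsf P(R)$ implies $\mathsf A_2$ by Lemma 7, and hence $\mathsf{RT}^2_2$ by Lemma 4. Conversely, if $\mathsf{RT}^2_2$ holds, then so does $\mathsf A_k$ for every $k$, and Lemma 9 gives $\mathsf P(R)$.

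In case (iii), $\mathsf P(R)$ implies $\mathsf{KL}$ by Lemma 7 and Theorem 5. Conversely, suppose that $\mathsf{KL}$ holds, so that the model is closed under arithmetical definability. Let it contain $\mathcal M$ and an elastic sequence $\langle t_n,j_n\rangle_n$ for $R^{-1}[\mathcal M]$. The lexicographically least limit $\xi$ of a subsequence of $\langle\tau(t_n)\rangle_n$ is arithmetical in $R$ and the given sequence. So are a subsequence converging to $\xi$, a further subsequence as in Lemma 8, and the array (4). This array thus belongs to the model, and Lemma 4(c) gives an elastic sequence for $\mathcal M$ in the model. ∎

The oracle is needed even for finite-valued relations with $s\mapsto R(s)$ recursive. Take a recursive linear order $\prec$ on $\mathsf N$ that has an infinite descending sequence but no recursive one (see Hirschfeldt and Shore 2007), and put

$$R(s)=\{\,u\le s\mid u\preceq s\,\}\times\{0,1\}.$$

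In an elastic sequence for any $R^{-1}[\mathcal M]$, we have $R(s_m)\not\subseteq R(s_n)$ for $m<n$. So a subsequence of its points that increases in the usual order descends in $\prec$. Hence $\mathsf P(R)$ holds vacuously in the model of recursive sets, where $\mathsf{RT}^2_2$ and $\mathsf{KL}$ fail. On the other hand, a descending sequence $\langle s_n\rangle_n$ gives a 2-flower with petals $\{s_n\}\times\{0,1\}$. By Lemmas 7 and 4 and (F3), $\mathsf P(R)$ fails in the model of sets recursive in that sequence.

An $\omega$-model allows a theorem to be applied many times. If only one application is allowed, the width becomes a complete invariant of finite-valued relations. An *instance* of $R$ is a family $\mathcal M$ together with an elastic sequence for $R^{-1}[\mathcal M]$. A *solution* is an elastic sequence for $\mathcal M$. Write $R_1\sqsubseteq R_2$ if there is a set $Z$ with the following property: for every instance $I$ of $R_1$, the set $I\oplus Z$ computes an instance $J$ of $R_2$ such that $I\oplus Y\oplus Z$ computes a solution of $I$ whenever $Y$ is a solution of $J$. This is computable reducibility relative to an oracle. We need one more fact, which is a theorem of Patey (2016) in relativized form.[4]

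**(F4)** For every $k\ge1$ and every $Z$, there is a $Z$-recursive stable $(k+1)$-coloring $c$ with the following property. Every $Z$-recursive $k$-coloring has an infinite homogeneous set $H$ such that $Z\oplus H$ computes no infinite homogeneous set for $c$.

[4] Patey treats $k\ge2$. The case $k=1$ follows from the existence of a $Z'$-recursive set that is bi-immune relative to $Z$.

**Theorem 10** *For finite-valued relations $R_1,R_2\subseteq\mathsf N\times\mathsf N$, we have $R_1\sqsubseteq R_2$ if and only if $w(R_1)\le w(R_2)$. All widths occur, so the degrees of these relations under $\sqsubseteq$ form a chain of order type $\omega+2$.*

*Proof.* A witness for $\sqsubseteq$ can be replaced by any set that computes it. So we may assume throughout that $Z$ computes, for both relations, the function $s\mapsto R_i(s)$, one flower of each kind that exists, and the oracle of Lemma 9 where that lemma applies.

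Suppose that $w(R_1)\le w(R_2)$, and let an instance of $R_1$ be given. If $w(R_2)=\infty$, apply Lemma 7 to the array $\langle R_1(s_n),i_n\rangle_n$. Otherwise, Lemma 9 gives a $k$-bounded array with $k\le w(R_1)$. Then $R_2$ has a $k$-flower, and Lemma 7 applies again.

Now suppose that $w(R_2)<w(R_1)$ and that $Z$ witnesses $R_1\sqsubseteq R_2$. There are three cases.

If $w(R_2)=0$, then $R_2$ has no instances, by Lemma 9, since no array is 0-bounded. But Lemma 7 gives an instance of $R_1$ from the sets $P_n=\{n\}$ and $M_n=[0,n)$. This is a contradiction.

If $w(R_2)=k$ with $1\le k<\omega$, take $c$ from (F4) and put

$$P_y=\{y\}\times\{0,\dots,k\},\qquad M_y=\{\,\langle x,c(x,y)\rangle\mid x<y\,\}.$$

Then $\langle P_y,y\rangle_y$ is a $(k+1)$-bounded array. Each point of an elastic sequence for $\langle M_y\rangle_y$ lies in infinitely many $M_y$, and so has the form $\langle x,\lim_yc(x,y)\rangle$. Such a sequence therefore computes an infinite set on which the limit is constant. Using $c$, this set can be thinned to an infinite homogeneous set. Lemma 7 turns the array into a $Z$-recursive instance of $R_1$, and the reduction turns that into a $Z$-recursive instance of $R_2$. Lemma 9 and the proof of Lemma 4(a) then yield a $Z$-recursive $k$-coloring. Every infinite homogeneous set for it computes, together with $Z$, an infinite homogeneous set for $c$. This contradicts (F4).

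If $w(R_2)=\omega$, then $w(R_1)=\infty$. Argue in the same way from the sets $P_n=\{0,1\}^n$ and $M_n$ in the proof of Theorem 5, with $f$ a $Z$-recursive enumeration of $Z'$. We obtain a $Z$-recursive coloring with finitely many colors such that $Z\oplus H$ computes $Z'$ for every infinite homogeneous set $H$. This contradicts (F3).

Finally, pairwise disjoint values of size $k$ give width $k$, and pairwise disjoint values of unbounded size give width $\infty$. The relation with $R(\langle k,m\rangle)=[0,k)\cup[m,m+k)$ has width $\omega$. Indeed, fixing $k\ge1$ and taking $m=k,2k,3k,\dots$ gives a $k$-flower. In an unbounded flower the parameter $k$ would be unbounded, so a later value would include the first petal. ∎

We now place the known operations. By Lemma 7 and Theorem 5, $\mathsf P(R)$ is equivalent to $\mathsf{KL}$ over $\mathsf{RCA}_0$ as soon as $\mathsf{RCA}_0$ proves that $R$ is finite-valued and has an unbounded flower. All equivalences in the examples hold over $\mathsf{RCA}_0$.

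**Example 11** Let $h$ be a non-erasing homomorphism between free monoids over finite alphabets. The operation $M\mapsto h[M]$ is given by $R(s)=h^{-1}(s)$. If $h$ is injective, preservation follows from $\mathsf A_1$. Otherwise, let $h(u)=h(v)$ with $u\neq v$. Neither of $u,v$ is a prefix of the other, so $\{u,v\}^n$ has $2^n$ elements. Thus $\langle h(u)^n,\{u,v\}^n\rangle_n$ is an unbounded flower, and preservation under $h$ is equivalent to $\mathsf{KL}$. ■ ■ ■

**Example 12** For permutation closure over two letters, the strings $\mathtt a^n\mathtt b^n$, with their sets of permutations as petals, form an unbounded flower. Preservation is equivalent to $\mathsf{KL}$. ■ ■ ■

**Example 13** Consider the operation that replaces each string $u$ by its prefix of length $\lceil|u|/2\rceil$. Over two letters, the values $R(s)$ are pairwise disjoint and have at least $2^{|s|}$ elements, so preservation is equivalent to $\mathsf{KL}$. Over one letter, $R(\epsilon)=\{\epsilon\}$ and $R(\mathtt a^n)=\{\mathtt a^{2n-1},\mathtt a^{2n}\}$ for $n\ge1$. There is a 2-flower, and all values have at most two elements. By Lemmas 4 and 7, preservation is equivalent to $\mathsf{RT}^2_2$. ■ ■ ■

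**Example 14** Over two letters, preservation under each of pointwise concatenation, shuffle and Kleene closure is equivalent to $\mathsf{KL}$.

The first two operations are finite-valued inverse images of $L\times M$. The third is a finite-valued inverse image of the set of finite sequences from $M$, where $R(s)$ is the set of factorizations of $s$ into nonempty strings. From an elastic sequence of pairs or of finite sequences, we obtain one for an original family by choosing an omitted component of each term. For pairs, we first pass to a subsequence on which the same side is omitted. So $\mathsf{KL}$ suffices, by Theorem 5.

For the converse, let $n\ge2$ and put

$$s_n=\mathtt a^n\mathtt b^n,\qquad Q_n=\{\,\mathtt a^n\mathtt b^j\mid 0<j<n\,\}.$$

This is an unbounded flower for both $M\mapsto M\mathtt b^+$ and $M\mapsto\mathrm{shuffle}(M,\mathtt b^+)$. Moreover, if $N\subseteq\bigcup_nQ_n$, then $s_n\in(N\cup\{\mathtt b\})^*$ if and only if $N$ meets $Q_n$. The proof of Lemma 7 therefore works for Kleene closure once $\mathtt b$ is added to every $N_n$. This creates no new elastic sequences, since a point common to all members cannot occur in one.

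By (F3), none of these three results follows from Wright's Theorem over $\mathsf{RCA}_0$. Each of them implies the whole of Kanazawa's Theorem. ■ ■ ■

**Example 15** For families of context-free grammars without unit or $\epsilon$ productions, Kanazawa's Theorem transfers finite elasticity from skeletal phrase structures to strings. This transfer also implies $\mathsf{KL}$. The strings $\mathtt a^{n+2}$, with their sets of binary skeletons as petals, form an unbounded flower. Apply Lemma 7 to the sets $P_n=\{0,1\}^n$ and $M_n$ in the proof of Theorem 5. Each resulting $N_n$ is an explicitly given finite set of skeletons. It is generated by a grammar of the required kind, with a separate nonterminal for each inner node other than the roots. ■ ■ ■

**Example 16** Theorem 1 does not extend to binary operations $\langle L,M\rangle\mapsto R^{-1}[L\times M]$. Enumerate the rationals in $(0,1)$ without repetition as $r_0,r_1,\dots$, and define a finite-valued relation by

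$$R(n)=\{\langle r_n,1\rangle,\langle0,r_n\rangle\}\cup\{\,\langle r_i,r_j\rangle\mid i,j\le n\wedge r_j<r_i\,\}.$$

We show that preservation under this operation is equivalent to $\mathsf{ADS}$.

Assume preservation. Any countably infinite linear order can be embedded in the rationals of $(0,1)$, say as $x_0,x_1,\dots$. Let $L_t$ and $M_t$ be the rational intervals $[0,x_t)$ and $(x_t,1]$. Then $R^{-1}[L_t\times M_t]$ omits just the $n$ with $r_n=x_t$, so these sets have an elastic sequence. Hence $\langle L_t\rangle_t$ or $\langle M_t\rangle_t$ has one. Each of these families is linearly ordered by inclusion, so the corresponding $x_t$ ascend or descend.

Conversely, assume $\mathsf{ADS}$, and take an elastic sequence with points $n_t$ and languages $R^{-1}[L_t\times M_t]$. We may assume that $n_t$ increases and that $a_t=r_{n_t}$ is monotone. We treat the case where $a_t$ increases; the other is obtained by exchanging the two sides. For $t<u$, call $t$ *left at* $u$ if $\langle a_t,1\rangle\in L_u\times M_u$, and *right at* $u$ if $\langle0,a_t\rangle\in L_u\times M_u$. The set $L_u\times M_u$ meets $R(n_t)$ and misses $R(n_u)$, so $t$ is left or right at $u$. If $t<t'<u$ and $t$ is right at $u$, then so is $t'$. Otherwise $\langle a_{t'},a_t\rangle$ would lie in both $L_u\times M_u$ and $R(n_u)$.

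If some $t_0$ is right at infinitely many $u$, then the points $a_u$ and languages $M_u$, for these $u$, form an elastic sequence. If not, put $u_0=0$ and choose $u_{v+1}>u_v$ so that $u_v$ is not right at $u_{v+1}$. Then every $t\le u_v$ is left at $u_{v+1}$. So the points $a_{u_v}$ and languages $L_{u_v}$, for $v\ge1$, form an elastic sequence. In both cases the required omissions follow because $L_u\times M_u$ misses $R(n_u)$.

By the relativized results of Hirschfeldt and Shore (2007), every set belongs to an $\omega$-model in which $\mathsf{ADS}$ fails, and to one in which $\mathsf{ADS}$ holds and $\mathsf{RT}^2_2$ fails. So no oracle puts this operation under any of the three cases of Theorem 1. ■ ■ ■
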